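\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\T}{{\rm T}}
\newcommand{\real}{{\bf R}}
\newcommand{\ran}{{\cal R}}

\begin{document}

\title{Extended NR-SSOR right preconditioners for singular systems and
rank-deficient least squares problems: condition number bounds independent of
the largest singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RRGMRES with the NR-SSOR right preconditioner $CA^\T$ determines a least squares
solution for every $A\in\real^{m\times n}$ without zero columns. However, even
for the best column ordering and relaxation parameter, the condition number of
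$ACA^\T$ on its range can be of order $\sigma_1^2/\sigma_r^2$, as for diagonal
scaling. Here, $r={\rm rank}\,A$, and $\sigma_1$ and $\sigma_r$ are the extreme
nonzero singular values of $A$ after its columns are normalized.

In this paper, we show that $\sigma_1$ can be removed by relaxing a small
fraction of the columns again. We take relaxation parameter $1$ and assume exact
arithmetic. For every such $A$ and every $1\le k\le n$, fewer than $k$ column
relaxations can be appended to the forward sweep, and mirrored in the backward
sweep, so that $C$ is symmetric positive definite and the condition number is at
most $400\,n/k+1600\,(n/k)^2/\sigma_r^2$. The factor $(n/k)^2$ is optimal for
every $k$. We also determine, up to an absolute factor and for each individual
matrix, the smallest condition number attainable by a sweep of at most $N$ column
relaxations, for all $N\ge16r$. In particular, a fixed cycle of fewer than $16r$
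steps attains the standard convergence bound of the randomized Gauss--Seidel and
Kaczmarz methods, up to an absolute factor in the exponent. A sweep of length
$O(n)$ chosen independently of $A$, even at random, cannot give such bounds.

The columns are selected deterministically in polynomial time, but our selection
procedure costs more than a direct solution of one problem.
\end{abstract}

{\bf Key words.} Least squares problems; Singular systems; RRGMRES; Right
preconditioning; NR-SSOR; Gauss--Seidel method; Kaczmarz method; Ordering;
Barrier method

\section{Introduction}\label{intro}

Krylov subspace methods preconditioned by inner iterations solve the least
squares problem
\begin{equation}\label{ls}
\min_{\ve x\in\real^n}\|\ve b-A\ve x\|_2
\end{equation}
without storing a factorization. Here, $\ve b\in\real^m$ is arbitrary, and
$A=[\ve a_1,\ldots,\ve a_n]\in\real^{m\times n}$ has rank $r$. Throughout, $A$ has
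no zero columns and arithmetic is exact. Square singular systems of any index are
included.

For square $A$, GMRES may break down without solving (\ref{ls}) unless
$\ran(A)=\ran(A^\T)$ \cite{BW}. Following the AB-GMRES method of \cite{HYI},
Sugihara and Hayami \cite{SH} avoid this by applying the range restricted GMRES
method (RRGMRES) \cite{CLR} to the symmetric matrix $ACA^\T$. Their right
preconditioner $B=CA^\T$ consists of $\ell$ NR-SSOR inner iterations \cite{BE,MH},
that is, SSOR iterations for the normal equations. They prove that $C$ is
symmetric positive definite (SPD) for relaxation parameters $0<\omega<2$, so that
a least squares solution is always obtained. They also enclose the nonzero
eigenvalues of $ACA^\T$ in an interval given by the convergence factor of NR-SSOR,
and report large savings over diagonal scaling. This raises the question of how
well conditioned $ACA^\T$ can be made by column relaxations, for an arbitrary $A$.

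To state the question, we let the sweep follow any sequence $S=(i_1,\ldots,i_N)$
of column indices, with repetitions allowed.

\medskip
\noindent{\bf Algorithm 1: NR-SSOR along the sequence $S$ ($\omega=1$)}

\smallskip
\noindent Given $\ve c\in\real^m$, set $\ve z:=\ve 0$ and $\ve r:=\ve c$.\\
For $i=i_1,i_2,\ldots,i_N,\ i_N,\ldots,i_2,i_1$ do\\
\hspace*{5mm}$d:=(\ve r,\ve a_i)/\|\ve a_i\|_2^2$, \quad $z_i:=z_i+d$, \quad
$\ve r:=\ve r-d\,\ve a_i$\\
End do

\medskip
The result has the form $\ve z=C_SA^\T\ve c$. The sequence $S=(1,\ldots,n)$ gives
one ordinary NR-SSOR iteration. Let $\kappa(S)$ be the condition number of
$AC_SA^\T$ on $\ran(A)$. Let $D={\rm diag}(A^\T A)$, and let
$\sigma_1\ge\cdots\ge\sigma_r>0$ be the nonzero singular values of $AD^{-1/2}$.
Diagonal scaling, $C=D^{-1}$, gives the condition number $\sigma_1^2/\sigma_r^2$,
and $\sigma_1^2$ can be as large as $n$.

For sweeps which visit each column once, the estimates of Oswald and Zhou
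\cite[Theorems 1 and 4]{OZ} (see also \cite{Os}) bound the smallest nonzero
eigenvalue of $ACA^\T$ from below by
\begin{equation}\label{oz}
\frac{\omega(2-\omega)\,\sigma_r^2}{(1+c\,\omega\sigma_1^2)^2}.
\end{equation}
Here, $c=O(\log n)$ for every ordering. By the paving theorem, $c$ is an absolute
constant for a suitable ordering which depends on $A$. Even with the best
$\omega$, (\ref{oz}) is only of order $\sigma_r^2/\sigma_1^2$. Sun and Ye
\cite{SY} gave a matrix for which Gauss--Seidel is slower than its randomized
version by a factor of order $n^2$, and this matrix is invariant under reordering.
See \cite{YD} for recent bounds for the cyclic Kaczmarz method.

On the other hand, if every index is drawn at random, the expected convergence
rate depends on $\sigma_r$ but not on $\sigma_1$ \cite{SV,LL}. A new random
permutation in every sweep is analyzed in \cite{RP}, again in expectation. The
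greedy choice of the index gives the randomized rate deterministically \cite{GO},
but it depends on the current residual. These results concern processes which
keep making new choices, whereas RRGMRES needs one fixed linear operator $B$.

In this paper, we show that a fixed sweep suffices, provided that it is slightly
longer than $n$ and is adapted to $A$. Our results for Algorithm 1 are as follows.

\begin{enumerate}
\item For every $A$, every given ordering of its columns and every $1\le k\le n$,
fewer than $k$ indices can be appended to the ordinary sweep so that $C_S$ is SPD
and
\[
\kappa(S)\le400\,\frac nk+1600\Bigl(\frac nk\Bigr)^2\frac1{\sigma_r^2}
\]
(Theorem \ref{main}). Thus, for fixed $0<\varepsilon\le1$, fewer than
$\varepsilon n$ additional relaxations give $\kappa(S)=O(1+\sigma_r^{-2})$. Then
RRGMRES needs $O(1+\sigma_r^{-1})$ iterations per digit.
\item The factor $(n/k)^2$ cannot be improved for any $k$, even if the whole
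sequence may be rearranged (Theorem \ref{sharp}). Hence the gap of order $n^2$ in
\cite{SY} is the case $k=1$ of a trade-off of exact order $(n/k)^2$.
\item For every $A$ and every $N\ge16r$, the minimum of $\kappa(S)$ over all
sequences of length at most $N$ is $1+1/(N\gamma(A))$ up to an absolute factor
(Theorem \ref{opt}). Here, $\gamma(A)$ is the rate per step in the standard bound
for the randomized method, with optimal sampling probabilities.
\item For sequences of length $O(n)$ which are chosen independently of $A$, at
random or otherwise, a loss of order at least $\log n$ occurs for some $A$
(Theorem \ref{obl}).
\end{enumerate}

The proof of Theorem \ref{main} uses the fact that appending an index adds a
rank-one matrix to $C_S$. We raise a lower barrier under the spectrum of $C_S$, an
idea due to Batson, Spielman and Srivastava \cite{BSS}. We count the selected
vectors by a determinant, as in online row sampling \cite{CMP}. Those results do
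not apply directly, since our candidate vectors cannot be reweighted, and all of
them may change after each selection. The main new step is Lemma \ref{two}, which
bounds the candidates from both sides whatever the earlier selections were.

The selection takes $O(mn^2+kn^3)$ operations and is done once for all right-hand
sides. Our results therefore describe what these preconditioners can achieve, and
do not yet give a fast way of setting them up. The cost of a sweep is measured by
its number of column relaxations. The constants are not optimized, and we report
no numerical experiments.

Section \ref{seq} describes the matrix $C_S$. Section \ref{conv} relates
$\kappa(S)$ to the convergence of RRGMRES and states the limitation of ordinary
NR-SSOR. Section \ref{ext} constructs and analyzes the extended sweep. Section
\ref{best} treats sweeps of arbitrary length, section \ref{rand} compares them
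with randomized methods, and section \ref{concl} concludes. Appendices \ref{appA}
and \ref{appB} prove the worst-case lower bounds.

\section{Column sequences and their preconditioners}\label{seq}

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite,
and $\lambda_j(X)$ is the $j$th largest eigenvalue. We write $\ve e_i$ for the
$i$th unit vector and $\ve 1$ for the vector of ones.

Replacing $A$ by $AD^{-1/2}$ in Algorithm 1 leaves $\ve r$ unchanged and replaces
$\ve z$ by $D^{1/2}\ve z$. Therefore, \emph{in this section and in all proofs we
assume $\|\ve a_i\|_2=1$}. For general $A$, the matrix $C_S$ is the one for
$AD^{-1/2}$ multiplied by $D^{-1/2}$ on both sides, and $AC_SA^\T$ is unchanged.
Let
\[
G=A^\T A=L+I+L^\T,
\]
where $L$ is strictly lower triangular.

Let $S=(i_1,\ldots,i_N)$, $N\ge1$. For any $\ve u\in\real^n$, not necessarily in
$\ran(G)$, consider the Gauss--Seidel steps for $G\ve z=\ve u$ with
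$\ve z_0=\ve 0$ and $\ve u_0=\ve u$:
\begin{equation}\label{gs}
d_t=\ve e_{i_t}^\T\ve u_{t-1},\qquad
\ve z_t=\ve z_{t-1}+d_t\ve e_{i_t},\qquad
\ve u_t=\ve u-G\ve z_t .
\end{equation}
For $\ve u=A^\T\ve c$, these are the first $N$ steps of Algorithm 1. Note that
$\ve e_{i_t}^\T\ve u_t=0$. Moreover, $\ve u_t=P_t\ve u$, where
\[
P_0=I,\qquad P_t=(I-G\ve e_{i_t}\ve e_{i_t}^\T)P_{t-1}.
\]

\begin{definition}
For $0\le t\le N$ and $1\le i\le n$, let
\[
\ve q_{t,i}=P_t^\T\ve e_i,\qquad
C_t=\sum_{s=1}^t\ve q_{s-1,i_s}\ve q_{s-1,i_s}^\T,\qquad
J_t=\sum_{s=1}^t\ve e_{i_s}\ve e_{i_s}^\T,
\]
and let $C_S=C_N$.
\end{definition}

The diagonal matrix $J_t$ counts the visits to each column, and has trace $t$. We
have $\ve q_{t,i}^\T\ve u=\ve e_i^\T\ve u_t$, and hence
\begin{equation}\label{Delta}
\Delta_t:=\sum_{s=1}^td_s^2=\ve u^\T C_t\ve u .
\end{equation}
The next lemma is standard for the ordinary sweep; see \cite{BE}.

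\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] Algorithm 1 returns $\ve z=C_SA^\T\ve c$.
\item[(ii)] $AC_SA^\T=I-E^\T E$, where
$E=(I-\ve a_{i_N}\ve a_{i_N}^\T)\cdots(I-\ve a_{i_1}\ve a_{i_1}^\T)$. Its
eigenvalues lie in $[0,1]$, and the largest is $1$.
\item[(iii)] If $S$ begins with $(1,\ldots,n)$, then $C_n^{-1}=(I+L)(I+L)^\T$, and
$C_S\succeq C_n$ is SPD.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show by induction on $N\ge0$ that the steps (\ref{gs}) along
$i_1,\ldots,i_N,i_N,\ldots,i_1$ give $C_S\ve u$ for every $\ve u$. The case $N=0$
is trivial. Let $\ve e=\ve e_{i_1}$, and let $C'$ belong to $(i_2,\ldots,i_N)$.
The first step gives $\ve e\ve e^\T\ve u$ and leaves the residual $P_1\ve u$. The
inner steps add $C'P_1\ve u$. Since $\ve e^\T P_1=\ve0^\T$, the last step adds
$-\ve e\ve e^\T GC'P_1\ve u$. The sum is
$(\ve e\ve e^\T+P_1^\T C'P_1)\ve u=C_S\ve u$.

(ii) Step $t$ of Algorithm 1 multiplies $\ve r$ by the orthogonal projector
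$I-\ve a_{i_t}\ve a_{i_t}^\T$, and decreases $\|\ve r\|_2^2$ by $d_t^2$. By
(\ref{Delta}), $\ve c^\T AC_SA^\T\ve c=\|\ve c\|_2^2-\|E\ve c\|_2^2$. Finally,
$\|E\|_2\le1$ and $E\ve a_{i_1}=\ve0$.

(iii) The first $n$ steps solve $(I+L)(d_1,\ldots,d_n)^\T=\ve u$. Now use
(\ref{Delta}).
\end{proof}

Thus,
\[
\kappa(S)=1/\lambda_r(AC_SA^\T)\in[1,\infty].
\]

\begin{lemma}\label{energy}
For all $\ve u,\ve v\in\real^n$ and $0\le t\le N$,
\begin{align}
\Delta_t&=2\ve u^\T\ve z_t-\ve z_t^\T G\ve z_t
        =2\ve u_t^\T\ve z_t+\ve z_t^\T G\ve z_t,\label{en}\\
|\ve v^\T\ve z_t|&\le\Delta_t^{1/2}(\ve v^\T J_t\ve v)^{1/2}.\label{cs}
\end{align}
Consequently,
\begin{equation}\label{ceil}
C_t\preceq4J_t .
\end{equation}
\end{lemma}

\begin{proof}
Step $t$ increases $2\ve u^\T\ve z-\ve z^\T G\ve z$ by
$2d_t\ve e_{i_t}^\T\ve u_{t-1}-d_t^2=d_t^2$. Together with
$\ve u=\ve u_t+G\ve z_t$, this gives (\ref{en}). The Cauchy--Schwarz inequality
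for $\ve v^\T\ve z_t=\sum_{s\le t}d_sv_{i_s}$ gives (\ref{cs}). Hence
$\Delta_t\le2\ve u^\T\ve z_t\le2\Delta_t^{1/2}(\ve u^\T J_t\ve u)^{1/2}$, which
is (\ref{ceil}).
\end{proof}

\section{Convergence theory of NR-SSOR right preconditioned RRGMRES}\label{conv}

Let $Q=AC_SA^\T$ and $\ve r_0=\ve b-A\ve x_0$. The $j$th iterate of the right
preconditioned RRGMRES (AB-RRGMRES) is $\ve x_j=\ve x_0+C_SA^\T\ve y_j$, where
$\ve y_j$ minimizes $\|\ve r_0-Q\ve y\|_2$ over
${\rm span}\{Q\ve r_0,\ldots,Q^j\ve r_0\}$. If $\kappa(S)<\infty$, then
$\ran(Q)=\ran(A)$. Since $Q$ is symmetric, the method then determines a solution
of (\ref{ls}) in at most $r$ steps for all $\ve b$ and $\ve x_0$
\cite{CLR}, \cite[Appendix B]{SH}. The usual Chebyshev argument gives the rate.

\begin{lemma}\label{cheb}
Assume $\kappa(S)\le\kappa$, where $1<\kappa<\infty$. Let $\ve x_*$ be any
solution of (\ref{ls}). Then, for $j\ge1$,
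\[
\|A(\ve x_j-\ve x_*)\|_2\le6\,e^{-j/\sqrt\kappa}\,\|A(\ve x_0-\ve x_*)\|_2 .
\]
\end{lemma}

\begin{proof}
The component of $\ve r_0$ in $\ran(A)^\perp$ is the same in all residuals. Hence
the left-hand side is the minimum of $\|\phi(Q)A(\ve x_0-\ve x_*)\|_2$ over the
polynomials $\phi$ of degree at most $j+1$ with $\phi(0)=1$ and $\phi'(0)=0$. Let
$\tau$ be the Chebyshev polynomial of degree $\lceil j/2\rceil$ for
$[1/\kappa,1]$, scaled so that $\tau(0)=1$. On this interval, $|\tau|\le1$ and
\[
|\tau|\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{\lceil j/2\rceil}
\le2e^{-j/\sqrt\kappa}.
\]
Take $\phi=1-(1-\tau)^2=\tau(2-\tau)$.
\end{proof}

The ordinary NR-SSOR preconditioner of \cite{SH} is, for $D=I$,
\[
C^{(\ell)}=\sum_{i=0}^{\ell-1}(I-M^{-1}G)^iM^{-1},\qquad
M=\frac{(I+\omega L)(I+\omega L)^\T}{\omega(2-\omega)} .
\]
Its limitation is seen on the matrix used in \cite{SY},
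\begin{equation}\label{Amu}
A_\mu=G_\mu^{1/2},\qquad G_\mu=\mu I+(1-\mu)\ve1\ve1^\T\in\real^{n\times n},
\qquad0<\mu\le\tfrac12 .
\end{equation}
For $n\ge2$, it has unit columns, $r=n$, $\sigma_r^2=\mu$ and
$n/2\le\sigma_1^2\le n$.

\begin{theorem}\label{ordinary}
Let $n\ge4$ and $A=A_\mu$. For every ordering of the columns, every $0<\omega<2$
and every $\ell\ge1$, the condition number of $AC^{(\ell)}A^\T$ is at least
$n/(108\,\ell\sigma_r^2)$.
\end{theorem}

The proof is in Appendix \ref{appA}. Thus, with a bounded number of inner
iterations, neither reordering nor tuning $\omega$ improves on diagonal scaling by
more than a constant factor for this matrix.

\section{Extended NR-SSOR and its application to singular systems and least
squares problems}\label{ext}

\subsection{Extended NR-SSOR preconditioner}

Fix an integer $1\le k\le n$, and let
\[
h=\frac{4n}k\ge4,\qquad F=(h^2I+hG)^{-1}.
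\]
We start from the ordinary sweep and append indices until $C_S\succeq F/100$.
Appending $i$ to a sequence of length $t$ gives
$C_{t+1}=C_t+\ve q_{t,i}\ve q_{t,i}^\T$.

\medskip
\noindent{\bf Algorithm 2: Selection of the additional columns}

\smallskip
\noindent Set $S:=(1,\ldots,n)$ and $t:=n$.\\
For $j=0,1,\ldots,k-1$ do\\
\hspace*{5mm}$\theta:=j/(100k)$\\
\hspace*{5mm}While some $i$ satisfies
$\ve q_{t,i}^\T(C_t-\theta F)^{-1}\ve q_{t,i}>24h$ do\\
\hspace*{10mm}Append the smallest such $i$ to $S$, and set $t:=t+1$.\\
\hspace*{5mm}End do\\
End do

\medskip
\begin{theorem}\label{main}
Assume that $A\in\real^{m\times n}$ has no zero columns, and let $1\le k\le n$.
Then, Algorithm 2, applied to $AD^{-1/2}$, is well defined and appends fewer than
$k$ indices. The matrix $C_S$ is SPD and
\begin{equation}\label{mainC}
C_S^{-1}\preceq400\,\frac nk\,A^\T A+1600\Bigl(\frac nk\Bigr)^2D .
\end{equation}
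Furthermore, for $j=1,\ldots,r$,
\begin{equation}\label{maineig}
1\le\frac1{\lambda_j(AC_SA^\T)}
\le400\,\frac nk+1600\Bigl(\frac nk\Bigr)^2\frac1{\sigma_j^2},
\end{equation}
and the remaining $m-r$ eigenvalues are zero.
\end{theorem}

The columns may be numbered in any way, so the first $n$ steps can follow any
prescribed ordering. An index may be appended more than once. By the theorem, the
test in the while loop is made fewer than $2k$ times. Each test takes $O(n^3)$
operations once $G$ has been formed.

We prepare the proof with three lemmas. In all of them, $S$ is an arbitrary
sequence beginning with $(1,\ldots,n)$, and $t\ge n$. Then $J_t\succeq I$, so that
\[
F_t:=(h^2J_t^{-1}+hG)^{-1}\succeq F_n=F .
\]

The first lemma shows that the ordinary sweep falls short of $F$ in only $O(k)$
directions. Determinants are used in a similar way to compare the real and
imaginary parts of Volterra operators \cite{GK}.

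\begin{lemma}\label{start}
$\log\det(C_t+F)-\log\det C_t\le k/2$.
\end{lemma}

\begin{proof}
Let $X=I+L$. Since $X+X^\T=I+G$ and $XX^\T=C_n^{-1}\succeq C_t^{-1}$,
\[
(hI+X)(hI+X)^\T=h^2I+h(I+G)+C_n^{-1}\succeq F^{-1}+C_t^{-1}.
\]
The matrix $hI+X$ is triangular with diagonal entries $h+1$, and
$\det F\le h^{-2n}$. Therefore,
\[
\frac{\det(C_t+F)}{\det C_t}=\det(F^{-1}+C_t^{-1})\det F
\le\Bigl(1+\frac1h\Bigr)^{2n}\le e^{2n/h}=e^{k/2}.\qedhere
\]
\end{proof}

The second lemma says that the candidates $\ve q_{t,i}$ together cover every
direction in which $C_t$ is small, and that no single candidate is too large.

\begin{lemma}\label{two}
The following inequalities hold:
\begin{gather}
F_t\preceq2C_t+\frac2{h^2}\sum_{i=1}^n(J_t)_{ii}\,\ve q_{t,i}\ve q_{t,i}^\T,
\label{cover}\\
\ve q_{t,i}^\T(C_t+F_t)^{-1}\ve q_{t,i}\le4h\qquad(i=1,\ldots,n).\label{small}
\end{gather}
\end{lemma}

\begin{proof}
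Write $|\ve w|_G=(\ve w^\T G\ve w)^{1/2}$, and fix $\ve u\in\real^n$. First,
\begin{equation}\label{var}
\ve u^\T F_t\ve u=\min\bigl\{h^{-2}\ve v^\T J_t\ve v+h^{-1}|\ve w|_G^2\ :\
\ve u=\ve v+G\ve w\bigr\}.
\end{equation}
Indeed, let $\ve y=F_t\ve u$. For every such decomposition,
\begin{align*}
\ve u^\T F_t\ve u
&=\bigl(2\ve v^\T\ve y-h^2\ve y^\T J_t^{-1}\ve y\bigr)
 +\bigl(2\ve w^\T G\ve y-h|\ve y|_G^2\bigr)\\
&\le h^{-2}\ve v^\T J_t\ve v+h^{-1}|\ve w|_G^2,
\end{align*}
and equality holds for $\ve v=h^2J_t^{-1}\ve y$, $\ve w=h\ve y$.

To prove (\ref{cover}), use (\ref{en}) and (\ref{cs}) to get
\[
|\ve z_t|_G^2=\Delta_t-2\ve u_t^\T\ve z_t
\le(1+h)\Delta_t+h^{-1}\ve u_t^\T J_t\ve u_t .
\]
The decomposition $\ve u=\ve u_t+G\ve z_t$ in (\ref{var}) now gives
\[
\ve u^\T F_t\ve u\le(1+h^{-1})\Delta_t+2h^{-2}\ve u_t^\T J_t\ve u_t .
\]
This implies (\ref{cover}), since $\Delta_t=\ve u^\T C_t\ve u$ and the $i$th entry
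of $\ve u_t$ is $\ve q_{t,i}^\T\ve u$.

To prove (\ref{small}), let $\ve u=\ve v+G\ve w$ attain the minimum in
(\ref{var}). For every $s\le t$, we have $J_s\preceq J_t$ and
$\Delta_s\le\Delta_t$. Hence (\ref{en}) and (\ref{cs}) give
\begin{align}
|\ve z_s-\ve w|_G^2&=|\ve w|_G^2+2\ve v^\T\ve z_s-\Delta_s\nonumber\\
&\le|\ve w|_G^2+h^{-1}\ve v^\T J_t\ve v+h\Delta_t
=h\,\ve u^\T(F_t+C_t)\ve u .\label{ball}
\end{align}
Column $i$ was relaxed at step $i\le t$, so $\ve e_i^\T\ve u_i=0$. Since
$|\ve e_i|_G=1$,
\[
|\ve q_{t,i}^\T\ve u|=|\ve e_i^\T(\ve u_t-\ve u_i)|
=|\ve e_i^\T G(\ve z_t-\ve z_i)|
\le|\ve z_t-\ve w|_G+|\ve z_i-\ve w|_G .
\]
By (\ref{ball}), $(\ve q_{t,i}^\T\ve u)^2\le4h\,\ve u^\T(C_t+F_t)\ve u$ for all
$\ve u$. The choice $\ve u=(C_t+F_t)^{-1}\ve q_{t,i}$ gives (\ref{small}).
\end{proof}

When $\theta\ge0$ and $C_t-\theta F$ is SPD, define
\[
\Psi(t,\theta)=\log\det(C_t+F_t)-\log\det(C_t-\theta F).
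\]
Then $\Psi(t,\theta)\ge0$. The third lemma describes the effect on $\Psi$ of the
two kinds of steps in Algorithm 2.

\begin{lemma}\label{step}
Assume that $0\le\theta\le1/100$ and that $C_t-\theta F$ is SPD.
\begin{enumerate}
\item[(i)] If $\ve q_{t,i}^\T(C_t-\theta F)^{-1}\ve q_{t,i}>24h$ and $i$ is
appended, then $C_{t+1}-\theta F$ is SPD and
$\Psi(t+1,\theta)\le\Psi(t,\theta)-1$.
\item[(ii)] If there is no such $i$, and $t\le2n$, let $\theta'=\theta+1/(100k)$.
Then $C_t-\theta'F$ is SPD and $\Psi(t,\theta')\le\Psi(t,\theta)+1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Positive definiteness follows from $C_{t+1}\succeq C_t$. By the identity
$\det(X+\ve q\ve q^\T)=(1+\ve q^\T X^{-1}\ve q)\det X$, the assumption and
(\ref{small}),
\begin{align*}
\det(C_{t+1}-\theta F)&\ge(1+24h)\det(C_t-\theta F),\\
\det(C_{t+1}+F_t)&\le(1+4h)\det(C_t+F_t).
\end{align*}
The matrices $F_{t+1}^{-1}$ and $F_t^{-1}$ differ in one diagonal entry. Also,
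$J_t\preceq J_{t+1}\preceq2J_t$ gives $F_t\preceq F_{t+1}\preceq2F_t$. Hence
$F_{t+1}=F_t+\ve f\ve f^\T$ for a vector $\ve f$ with
$\ve f\ve f^\T\preceq F_t\preceq C_{t+1}+F_t$. It follows that
\[
\det(C_{t+1}+F_{t+1})\le2\det(C_{t+1}+F_t).
\]
Since $h\ge4$, the function $\Psi$ decreases by at least
\[
\log\frac{1+24h}{2+8h}\ge\log\frac{97}{34}>1 .
\]

(ii) Let $\xi_1,\ldots,\xi_n>\theta$ be the eigenvalues of
$\hat C=F^{-1/2}C_tF^{-1/2}$, and let
\[
\Sigma=\frac2{h^2}\sum_{i=1}^n(J_t)_{ii}\,
F^{-1/2}\ve q_{t,i}\ve q_{t,i}^\T F^{-1/2}.
\]
Then $\Sigma\succeq0$. By (\ref{cover}) and $F\preceq F_t$, also
$\Sigma\succeq I-2\hat C$. Hence, in an orthonormal eigenbasis of $\hat C$, the
$j$th diagonal entry of $\Sigma$ is at least $(1-2\xi_j)_+=\max\{1-2\xi_j,0\}$.
Therefore,
\begin{align}
\sum_{j=1}^n\frac{(1-2\xi_j)_+}{\xi_j-\theta}
&\le{\rm tr}\bigl((\hat C-\theta I)^{-1}\Sigma\bigr)
=\frac2{h^2}\sum_{i=1}^n(J_t)_{ii}\,
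\ve q_{t,i}^\T(C_t-\theta F)^{-1}\ve q_{t,i}\nonumber\\
&\le\frac2{h^2}\cdot2n\cdot24h=24k .\label{sum1}
\end{align}
On the other hand, Lemma \ref{start} gives
\begin{equation}\label{sum2}
\sum_{j=1}^n\frac1{1+\xi_j}\le\sum_{j=1}^n\log\Bigl(1+\frac1{\xi_j}\Bigr)
\le\frac k2 .
\end{equation}
For every $\xi>\theta$,
\[
\frac{1-2\theta}{\xi-\theta}\le\frac{(1-2\xi)_+}{\xi-\theta}+\frac3{1+\xi}.
\]
Indeed, if $\xi\le1/2$, the left-hand side equals $(1-2\xi)/(\xi-\theta)+2$, and
$2\le3/(1+\xi)$. If $\xi>1/2$, it is at most $1/\xi\le3/(1+\xi)$. Summing, and
using (\ref{sum1}) and (\ref{sum2}), we obtain
\[
\sum_{j=1}^n\frac{\theta'-\theta}{\xi_j-\theta}
\le\frac1{100k}\cdot\frac{25.5\,k}{0.98}<0.27 .
\]
In particular, $\xi_j>\theta'$ for all $j$. Furthermore,
\[
\frac{\det(C_t-\theta'F)}{\det(C_t-\theta F)}
=\prod_{j=1}^n\Bigl(1-\frac{\theta'-\theta}{\xi_j-\theta}\Bigr)
\ge1-0.27>e^{-1/2}.\qedhere
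\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
At the start, $\theta=0$, the matrix $C_n$ is SPD, and $\Psi(n,0)\le k/2$ by Lemma
\ref{start}. As long as at most $k$ indices have been appended, $t\le2n$. Hence
Lemma \ref{step} applies to every step, and $C_t-\theta F$ remains SPD.

Suppose that a $k$th index is appended. By then, $\theta$ has been increased at
most $k-1$ times. Thus, immediately afterwards,
\[
0\le\Psi\le\frac k2+\frac{k-1}2-k<0,
\]
which is impossible. Therefore, the algorithm stops after appending fewer than $k$
indices.

When it stops, Lemma \ref{step}(ii) applies with $\theta=(k-1)/(100k)$. It shows
that $C_S-F/100$ is SPD. Hence $C_S^{-1}\preceq100(hG+h^2I)$, which is
(\ref{mainC}). Finally,
\[
AC_SA^\T\succeq\tfrac1{100}A(hG+h^2I)^{-1}A^\T,
\]
and the $j$th eigenvalue of the right-hand side is
$\sigma_j^2/(100h\sigma_j^2+100h^2)$ for $j\le r$. The monotonicity of eigenvalues
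and Lemma \ref{basic}(ii) give (\ref{maineig}). The other eigenvalues vanish since
${\rm rank}\,A=r$.
\end{proof}

\subsection{Application to least squares problems}

Theorem \ref{main} with $k=\lceil\varepsilon n\rceil$ and Lemma \ref{cheb} give
the following.

\begin{corollary}\label{iter}
Assume that $A$ has no zero columns, and let $0<\varepsilon\le1$. Then, there is a
sequence $S$ of length less than $(1+\varepsilon)n$, beginning with
$(1,\ldots,n)$, with the following property. For all $\ve b\in\real^m$ and
$\ve x_0\in\real^n$, AB-RRGMRES with $B=C_SA^\T$ determines a solution of
(\ref{ls}). For $0<\eta<1$, its iterates satisfy
$\|A(\ve x_j-\ve x_*)\|_2\le\eta\,\|A(\ve x_0-\ve x_*)\|_2$ whenever
\[
j\ge\Bigl(\frac{20}{\sqrt\varepsilon}+\frac{40}{\varepsilon\sigma_r}\Bigr)
\log\frac6\eta .
\]
\end{corollary}

No assumption is made on the rank, the index or the consistency of the problem. As
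in \cite{SH}, the solution need not have minimum Euclidean norm. If Algorithm 1 is
used for $\ell$ inner iterations, each eigenvalue $\lambda$ is replaced by
$1-(1-\lambda)^\ell\ge\ell\lambda/(1+\ell\lambda)$. The condition number is then
at most $1+\kappa(S)/\ell$.

Algorithm 2 uses only $G$. Hence Theorem \ref{main} also applies to the symmetric
Gauss--Seidel preconditioner of any symmetric positive semidefinite matrix with
positive diagonal.

\subsection{Optimality of the number of additional columns}

\begin{theorem}\label{sharp}
Let $n\ge2$, $1\le k\le n$, and let $A=A_\mu$ be given by (\ref{Amu}). Then, the
minimum of $\kappa(S)$ over all sequences of length less than $n+k$ satisfies
\[
\frac1{830}\Bigl(\frac nk\Bigr)^2\frac1{\sigma_r^2}\le\min_S\kappa(S)
\le1800\Bigl(\frac nk\Bigr)^2\frac1{\sigma_r^2}.
\]
\end{theorem}

The upper bound follows from Theorem \ref{main} and $\sigma_r^2\le1/2$. The lower
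bound is proved in Appendix \ref{appA}. For example, let $\mu=1/2$ and $k=n$. The
extended sweep uses fewer relaxations than two ordinary inner iterations and gives
$\kappa(S)\le3600$ for all $n$. By Theorem \ref{ordinary}, two ordinary inner
iterations give a condition number of at least $n/108$.

\section{Optimal sweeps for a given matrix and underdetermined problems}
\label{best}

We now drop the requirement that $S$ contain every column. This is natural for
underdetermined problems, where $r\le m$ may be much smaller than $n$.

\begin{definition}
For a probability vector $\ve p\in\real^n$, let
\[
W(\ve p)=\sum_{i=1}^np_i\frac{\ve a_i\ve a_i^\T}{\|\ve a_i\|_2^2},
\qquad\mbox{and let}\qquad
\gamma(A)=\max_{\ve p}\lambda_r(W(\ve p)).
\]
\end{definition}

The uniform vector $\ve p$ and the identity ${\rm tr}\,W(\ve p)=1$ show that
$\sigma_r^2/n\le\gamma(A)\le1/r$. The maximization is a semidefinite program,
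which was used in \cite{DSP} to optimize the randomized Kaczmarz method.

We need the following theorem, stated for the parameter $d=4$ of \cite{BSS}.

\begin{theorem}[Batson, Spielman and Srivastava \cite{BSS}]\label{bss}
Let $\ve v_1,\ldots,\ve v_n\in\real^r$ satisfy $\sum_i\ve v_i\ve v_i^\T=I$. Then,
there are numbers $s_i\ge0$, at most $4r$ of them nonzero, such that
$I\preceq\sum_is_i\ve v_i\ve v_i^\T\preceq9I$. They can be computed
deterministically in polynomial time.
\end{theorem}

\begin{theorem}\label{opt}
Assume that $A$ has no zero columns, and let $N\ge16r$. Then, the minimum of
$\kappa(S)$ over all sequences of length at most $N$ satisfies
\begin{equation}\label{optb}
\max\Bigl\{1,\frac1{4N\gamma(A)}\Bigr\}\le\min_S\kappa(S)
\le400+\frac{57600}{N\gamma(A)} .
\end{equation}
More precisely, given $\ve p$ with $\lambda=\lambda_r(W(\ve p))>0$, one can
construct a sequence of length less than $N$, with at most $4r$ distinct indices,
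such that $\kappa(S)\le400+57600/(N\lambda)$. The construction is deterministic,
and its number of operations is polynomial in $m$, $n$ and $N$.
\end{theorem}

\begin{proof}
Let $S$ have length $t\le N$, and let $\ve p$ be the diagonal of $J_t/t$. By
(\ref{ceil}), $AC_SA^\T\preceq4t\,W(\ve p)$. Hence
$\lambda_r(AC_SA^\T)\le4N\gamma(A)$, which gives the lower bound.

For the upper bound, let $W=W(\ve p)$, which is positive definite on $\ran(A)$.
Apply Theorem \ref{bss} in this space to $\ve v_i=\sqrt{p_i}\,W^{-1/2}\ve a_i$,
and let $w_i=s_ip_i$. Then
\[
W\preceq\sum_iw_i\ve a_i\ve a_i^\T\preceq9W .
\]
Taking traces gives $\sum_iw_i\le9$. Form a matrix $A'$ from
$\lceil Nw_i/36\rceil$ copies of each $\ve a_i$. It has
$n'\le N/4+4r\le N/2$ unit columns, and $A'A'^\T\succeq(N/36)W$. Hence
$\ran(A')=\ran(A)$, and the square of the smallest nonzero singular value of $A'$
is at least $N\lambda/36$.

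Apply Theorem \ref{main} to $A'$ with $k=n'$. We obtain a sequence of length less
than $2n'\le N$ with condition number at most $400+1600\cdot36/(N\lambda)$.
Replace each copy by the index of the original column. This does not change the
product $E$ in Lemma \ref{basic}(ii), and hence does not change the preconditioned
matrix. An optimal $\ve p$ gives (\ref{optb}).
\end{proof}

Unlike Theorem \ref{sharp}, the lower bound in (\ref{optb}) holds for every
matrix. Thus, for optimal $\ve p$, no sequence of length at most $N$ improves on
the constructed one by more than an absolute factor. This statement concerns
$\omega=1$, and does not exclude gains from over-relaxation for special matrices.

Here $C_S$ may be singular. However, $\ran(AC_SA^\T)=\ran(A)$, so that AB-RRGMRES
still determines a least squares solution and Lemma \ref{cheb} applies. For
$\ve x_0=\ve0$, this solution has at most $4r$ nonzero entries.

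\section{Comparison with randomized methods}\label{rand}

A relaxation of column $i$ multiplies the error $A(\ve x-\ve x_*)\in\ran(A)$ by
$I-\ve a_i\ve a_i^\T/\|\ve a_i\|_2^2$. A Kaczmarz step for a consistent system
$A^\T\ve y=\ve g$, started in $\ran(A)$, multiplies the error with respect to the
minimum-norm solution by the same projector. If $i$ is drawn with probability
$p_i$, each step multiplies the expected squared norm of the error by at most
$1-\lambda_r(W(\ve p))$ \cite{SV,LL,DSP}. A short fixed cycle attains this bound
up to an absolute factor in the exponent.

\begin{corollary}\label{cycle}
Assume that $A$ has no zero columns, and let $\ve p$ be a probability vector with
$\lambda=\lambda_r(W(\ve p))>0$. Then, there is a sequence of length $N<16r$ such
that, in either method, every forward pass through it multiplies the squared norm
of the error by at most
\[
1-\frac{r\lambda}{4000}\le e^{-N\lambda/64000}.
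\]
\end{corollary}

\begin{proof}
Since $r\lambda\le1$, Theorem \ref{opt} with the length $16r$ gives
$\kappa(S)\le400+3600/(r\lambda)\le4000/(r\lambda)$. By Lemma \ref{basic}(ii),
$\|E\ve y\|_2^2\le(1-1/\kappa(S))\|\ve y\|_2^2$ for $\ve y\in\ran(A)$.
\end{proof}

For $A$ of full column rank, accelerated randomized coordinate descent needs
$O(n\sigma_r^{-1})$ coordinate steps per digit in expectation \cite{Ne,LS}. By
Corollary \ref{iter}, AB-RRGMRES with the extended sweep needs the same order of
column relaxations, deterministically and for every right-hand side. This count
excludes the selection of $S$ and the work of the outer iteration.

One may ask whether Algorithm 2 could be replaced by a random choice which ignores
the matrix. The next theorem, proved in Appendix \ref{appB}, shows that it cannot.

\begin{theorem}\label{obl}
For every integer $\ell\ge1$, there are $c_\ell>0$ and $n_\ell$ with the following
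property. Let $n\ge n_\ell$, and let $S$ be a random sequence in $\{1,\ldots,n\}$
of length at most $\ell n$, with any distribution. Then, there is a matrix $A$
with $n$ unit columns and $\sigma_r=1$ such that $\kappa(S)\ge c_\ell\log n$ with
probability at least $1/2$.
\end{theorem}

For the same matrix, Theorem \ref{main} gives a sequence of length less than $2n$
with $\kappa(S)\le2000$.

\section{Concluding remarks}\label{concl}

For every matrix without zero columns, appending fewer than $\varepsilon n$ column
relaxations to the NR-SSOR sweep with $\omega=1$ gives an SPD matrix $C$ and the
condition number $O(\varepsilon^{-1}+\varepsilon^{-2}\sigma_r^{-2})$. The factor
$\varepsilon^{-2}$ is optimal. When at least $16r$ relaxations are allowed, the
best attainable condition number is determined by $\gamma(A)$ up to an absolute
factor.

Three questions remain. The first is whether suitable columns can be found at a
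cost comparable to a few iterative solves. The second is whether the appended
indices can be taken distinct, so that two permutations of the columns would
always suffice. The third is the optimal trade-off when the relaxation parameter
may vary from step to step.

\begin{appendices}

\section{Lower bounds for the matrix $A_\mu$}\label{appA}

In this appendix, $A=A_\mu$ and $G=G_\mu$. Note that $G\ve u=\mu\ve u$ whenever
$\ve1^\T\ve u=0$.

\begin{proof}[Proof of Theorem \ref{ordinary}]
The matrix $G$ is invariant under reordering, so we may use the natural ordering.
Let $X=I+\omega L^\T$ and $\beta=\omega(1-\mu)$. Up to the common factor
$\omega(2-\omega)$, the extreme eigenvalues of $M^{-1}G$ are the extreme values of
\[
R(\ve z)=\frac{\ve z^*G\ve z}{\|X\ve z\|_2^2}
\]
over nonzero complex vectors $\ve z$. The entries of $X\ve1$ lie in
$[1,1+\beta n]$, and $\ve1^\T G\ve1\ge n^2/2$. Hence
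\[
R(\ve1)\ge\frac n{2(1+\beta n)^2}.
\]

Next, let $z_j=\zeta^j$, where $\zeta=e^{2\pi\sqrt{-1}/n}$, and let
$\rho=\zeta/(1-\zeta)$. Then $\ve1^\T\ve z=0$, and summing the geometric series
gives $X\ve z=(1+\beta\rho)\ve z-\beta\rho\ve1$. We have ${\rm Re}\,\rho=-1/2$ and
$|\rho|=1/(2\sin(\pi/n))\ge n/(2\pi)$. Also,
$\beta\le(1+\beta^2)/2\le1/2+\beta^2n^2/32$ for $n\ge4$. Therefore,
\[
\frac{\|X\ve z\|_2^2}n=1-\beta+2\beta^2|\rho|^2
\ge\frac12+\frac{\beta^2n^2}{52}\ge\frac{(1+\beta n)^2}{54},
\]
where the last step is the Cauchy--Schwarz inequality. Thus
$R(\ve z)\le54\mu/(1+\beta n)^2$, and the ratio of the extreme eigenvalues of
$M^{-1}G$ is at least $n/(108\mu)$.

The eigenvalues $\lambda$ of $M^{-1}G$ lie in $(0,1]$, because
\[
\omega(2-\omega)(M-G)=((1-\omega)I-\omega L)((1-\omega)I-\omega L)^\T .
\]
The eigenvalues of $AC^{(\ell)}A^\T$ are $1-(1-\lambda)^\ell$, and they lie
between $\lambda$ and $\ell\lambda$. This proves the theorem.
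\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{sharp}]
Let $S$ have length $N\le n+k-1$. For $\ve u\ne\ve0$ with $\ve1^\T\ve u=0$, the
Rayleigh quotient of $AC_SA^\T$ at $\ve u$ gives
\begin{equation}\label{ray}
\frac1{\kappa(S)}\le\mu\,\frac{\ve u^\T C_S\ve u}{\|\ve u\|_2^2}.
\end{equation}

First, let $k>n/8$. The two least visited indices $i$ and $j$ are visited at most
$2N/n<4$ times in total. Take $\ve u=\ve e_i-\ve e_j$. Then (\ref{ceil}) and
(\ref{ray}) give $1/\kappa(S)\le8\mu\le512\mu(k/n)^2$.

Next, let $k\le n/8$. If $S$ omits an index, then $C_S$ is singular by
(\ref{ceil}), and $\kappa(S)=\infty$. Otherwise, at most $k-1$ indices are
repeated, and they occupy at most $2(k-1)$ positions. The other positions, at
least $n-k+1$ in number, form at most $2k-1$ runs of consecutive positions. Hence
some run has length
\[
\nu\ge\frac{n-k}{2k}\ge\frac{7n}{16k}>3 .
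\]
Its indices occur nowhere else in $S$. By the symmetry of $G$, we may assume that
they are $1,\ldots,\nu$, in this order. Let $y_j=\sin(2\pi j/\nu)$ for
$j=0,\ldots,\nu$. Define $\ve u$ by
\[
u_j=y_j-\mu y_{j-1}\quad(j\le\nu),\qquad u_j=0\quad(j>\nu).
\]
Then $\ve1^\T\ve u=0$ and $\|\ve u\|_2\ge(1-\mu)\sqrt{\nu/2}$.

Consider the steps (\ref{gs}). Before the run, all corrections vanish. By
induction, the $j$th correction in the run is
\[
u_j-(1-\mu)y_{j-1}=y_j-y_{j-1},
\]
and $\ve1^\T\ve z=y_j$ after it. At the end of the run,
$\ve1^\T\ve z=y_\nu=0$. Hence all entries of $\ve u-G\ve z$ with index greater
than $\nu$ are zero, and all later corrections vanish. By (\ref{Delta}),
\[
\ve u^\T C_S\ve u=\sum_{j=1}^\nu(y_j-y_{j-1})^2=2\nu\sin^2\frac\pi\nu .
\]
Therefore, (\ref{ray}) gives
\[
\frac1{\kappa(S)}\le\frac{4\pi^2\mu}{(1-\mu)^2\nu^2}
\le16\pi^2\Bigl(\frac{16}7\Bigr)^2\mu\Bigl(\frac kn\Bigr)^2
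\le830\,\mu\Bigl(\frac kn\Bigr)^2 .\qedhere
\]
\end{proof}

\section{Lower bound for sequences chosen independently of the matrix}\label{appB}

\begin{proof}[Proof of Theorem \ref{obl}]
Let
\[
s=4\ell,\qquad\nu=\Bigl\lfloor\frac{\log_4n}{2s}\Bigr\rfloor,\qquad
g=\Bigl\lfloor\frac n{4s\nu}\Bigr\rfloor,
\]
where $n$ is so large that $\nu\ge1$. Let
$V=[\ve v_1,\ldots,\ve v_s]\in\real^{s\times s}$ satisfy
\[
V^\T V=(1+\alpha)I-\alpha\ve1\ve1^\T,\qquad\alpha=\frac{1-1/\nu}{s-1}.
\]
The columns of $V$ are unit vectors. The matrix $V^\T V$ has the eigenvalue
$1/\nu$ for $\ve1$, and the eigenvalue $1+\alpha\ge1$ on $\ve1^\perp$. Hence the
vectors $\ve w_j=V^{-\T}\ve e_j$ satisfy
\begin{equation}\label{dual}
\ve w_j\perp\ve v_i\ \ (i\ne j),\qquad\|\ve w_j\|_2^2\ge\frac\nu s,\qquad
\|\ve w_j-\ve w_i\|_2^2\le2 .
\end{equation}

A block consists of $\nu$ copies of each $\ve v_j$. Its smallest nonzero singular
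value is $1$. Take $g$ blocks in mutually orthogonal subspaces. They contain at
most $n/4$ columns. Add orthonormal columns, orthogonal to all blocks, to obtain
$n$ columns. Arrange them in a uniformly random order, independent of $S$. The
resulting matrix $A$ always has $\sigma_r=1$.

Fix $S$, and cut it into $s$ consecutive pieces of length at most
$\lceil n/4\rceil\le n/2$, some of which may be empty. Call a block \emph{bad} if,
for every $j$, none of its copies of $\ve v_j$ is visited in piece $j$. Assign the
positions of the columns one at a time, block after block. When a copy of
$\ve v_j$ is placed, at least $n/2-n/4$ free positions do not occur in piece $j$.
Hence, whatever the positions of the earlier blocks are, each block is bad with
probability at least $4^{-s\nu}\ge n^{-1/2}$. The probability that no block is bad
is at most $\exp(-gn^{-1/2})$, which is below $1/2$ for $n\ge n_\ell$. Averaging
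over $S$, we find one arrangement $A$ for which a bad block exists with
probability at least $1/2$ with respect to $S$.

It remains to bound $\kappa(S)$ when a block is bad. Run the forward sweep of
Algorithm 1 with the vector $\ve c=\ve w_1\in\ran(A)$ of this block. All columns
visited in piece $j$ are orthogonal to $\ve w_j$. Hence, during this piece,
$(\ve r,\ve w_j)$ is constant, and $\|\ve r\|_2^2$ and $\|\ve r-\ve w_j\|_2^2$
decrease by the same amount. By (\ref{dual}) and induction,
$\|\ve r-\ve w_j\|_2\le\sqrt2\,(j-1)$ at the start of piece $j$. Therefore, Lemma
\ref{basic}(ii) gives
\[
\ve c^\T AC_SA^\T\ve c\le\sum_{j=1}^s2(j-1)^2\le s^3 .
\]
Since $\|\ve c\|_2^2\ge\nu/s$, we obtain $\kappa(S)\ge\nu/s^4\ge c_\ell\log n$.
\end{proof}

\end{appendices}

\end{document}
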